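\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Theo}[Prop]{Theorem}
\newtheorem{Lem}[Prop]{Lemma}
\newtheorem{Cor}[Prop]{Corollary}

\newcommand{\cqfd}{\hfill $\square$}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}{^{(n)}}

\begin{document}

\title{Uniformly most powerful tests for the concentration and a characterization of Fisher-von Mises-Langevin models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests on the concentration $\kappa$ of a Fisher-von Mises-Langevin (FvML) distribution with unknown location are known to be optimal asymptotically, or among invariant tests. We show that the resultant length test of $\kappa=\kappa_0$ against $\kappa<\kappa_0$ is uniformly most powerful (UMP) among all tests, at every level and sample size. Our main result is a converse which assumes neither symmetry nor exponential structure. Take a regular model (identifiable, with positive smooth densities on a connected manifold, nonsingular information and exponential moments for the scores) indexed by a closed ball of $\R^d$, $d\geq2$, and test the boundary of the ball against its interior. If a UMP test exists at one fixed level for infinitely many sample sizes, the model is a $d$-dimensional exponential family. UMP tests exist at all levels for infinitely many sample sizes if and only if that family is generated by a spherically symmetric statistic, as the FvML family is, and the null hypothesis fixes its concentration. This is a counterpart, with nuisance parameters, of Pfanzagl's characterization of one-parameter exponential families.
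\end{abstract}

\section{Introduction}\label{intro}

Directional statistics deals with observations on the unit sphere $\mathcal S^{k-1}$ of $\R^k$, $k\geq2$; see Mardia and Jupp~(2000). Its reference model is the \emph{Fisher-von Mises-Langevin} (FvML) family, with densities
$$
f_{\kappa,\theta}(x)=c_{k,\kappa}\exp(\kappa x'\theta),\qquad x\in\mathcal S^{k-1},
$$
with respect to the uniform distribution. Here $\kappa\geq0$ is the concentration and $\theta\in\mathcal S^{k-1}$ the location. The family was singled out by a requirement from estimation theory, namely that the mean direction be the maximum likelihood estimator of $\theta$ (see Duerinckx and Ley~2012). We shall see that testing theory singles it out too, together with its radial variants, and within a much larger class of models.

Tests on $\kappa$ under unspecified $\theta$ were studied by Stephens~(1969) and Watamori and Jupp~(2005), among others. Ley and Verdebout~(2013) obtained their local powers and showed that the one-sample score test is locally and asymptotically maximin. Cutting \emph{et al.}~(2017) and Paindaveine and Verdebout~(2020) carried the Le Cam analysis of the model to high dimensions. For a fixed sample size, the usual argument reduces the data by rotation invariance to the resultant length. These results do not say how much power an arbitrary test can have in a finite sample.

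The strongest answer to such a question is a \emph{uniformly most powerful} (UMP) test. Without nuisance parameters, it is well understood when there is one. One-sided UMP tests exist under monotone likelihood ratio (Karlin and Rubin~1956), hence for all sample sizes in one-parameter exponential families. Conversely, Pfanzagl~(1968) showed under weak conditions that their existence at one level for all sample sizes forces the model to be such a family. With nuisance parameters, what is known consists mostly of examples. Lehmann and Stein~(1948) proved that the chi-square test for a normal variance with unknown mean is UMP against larger variances, though not against smaller ones. Romano~(2005) obtained a UMP equivalence test for a linear function of a normal mean vector. Further cases are in Chapter~3 of Lehmann and Romano~(2005). We know of no multiparameter analogue of Pfanzagl's theorem.

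The aim of this paper is to provide one. We first show that the resultant length test of $\kappa=\kappa_0$ against $\kappa<\kappa_0$ is UMP among all tests. In terms of the parameter $\kappa\theta$, this problem opposes the boundary of a ball to its interior. We then consider the same problem in an arbitrary regular model (Assumption~A below), indexed by a closed ball of dimension $d\geq2$. Since the parameterization is free, this covers every compact region diffeomorphic to a ball. We prove the following.
\begin{itemize}
\item[(i)] If UMP tests exist at one level for infinitely many sample sizes, then the model is a $d$-dimensional exponential family.
\item[(ii)] If they exist at all levels for infinitely many sample sizes, then, after an affine change of coordinates, the canonical statistic is spherically symmetric under one member of the family, and the alternative is a ball of natural parameters centered at that member.
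\end{itemize}
The condition in (ii) is also sufficient. It has no counterpart for $d=1$, where every exponential family qualifies. From dimension two onwards, the existence of UMP tests forces the problem to be invariant under a full orthogonal group.

The paper is organized as follows. Section~\ref{direct} establishes the UMP property of the resultant length test. Section~\ref{main} states the characterization and its consequences for directional models. Sections~\ref{expo} and~\ref{sym} prove (i) and (ii), respectively. Three technical lemmas are proved in the appendix.

\section{The UMP property of the resultant length test}\label{direct}

Let $T$ be an $\R^d$-valued statistic whose law under some probability $\Pp_*$ is invariant under orthogonal transformations, and put $\Lambda(\eta):=\log\E_*[e^{\eta'T}]$. We say that the family
\begin{equation}\label{type}
d\Pp_\eta=\exp\{\eta'T-\Lambda(\eta)\}\,d\Pp_*,\qquad \Lambda(\eta)<\infty,
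\end{equation}
is \emph{of FvML type}, and we call $\kappa:=\|\eta\|$ its concentration. Conditionally on $\|T\|=t>0$, the direction $T/t$ is FvML with concentration $t\kappa$ and location $\eta/\kappa$. The FvML model is the case where $T$ is the identity map and $\Pp_*$ is uniform on the sphere. Other laws of $\|T\|$ give other members of the class, such as the Gaussian shift model.

For i.i.d.\ observations $X_1,\ldots,X_n$, let $S_n:=\sum_{i=1}^nT(X_i)$. The law of $\|S_n\|$ depends on $\eta$ only through $\kappa$. Given a concentration $\kappa_0>0$ of the family and $\alpha\in(0,1)$, let $\phi\n_{\kappa_0}$ be the test equal to $1$, $\pi$ or $0$ according as $\|S_n\|<r$, $\|S_n\|=r$ or $\|S_n\|>r$. The constants $r\geq0$ and $\pi\in[0,1]$ are chosen so that its size at $\kappa_0$ is $\alpha$. In the FvML model, this is the exact one-sided version of the score test studied by Ley and Verdebout~(2013).

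\begin{Prop}\label{UMP}
In a family of FvML type, for every $n\geq1$ and $\alpha\in(0,1)$, the test $\phi\n_{\kappa_0}$ is UMP among all level-$\alpha$ tests of $\kappa=\kappa_0$ against $\kappa<\kappa_0$. The same holds for the null hypothesis $\kappa\geq\kappa_0$.
\end{Prop}

\noindent{\bf Proof.} The likelihood is $q_\eta(S_n)$, where $q_\eta(s):=\exp\{\eta's-n\Lambda(\eta)\}$. Fix $\eta$ with $\|\eta\|<\kappa_0$. Start a standard Brownian motion $W$ at $\eta$, and let $\tau$ be the time at which it reaches the sphere of radius $\kappa_0$. For each $s$, the martingale $\exp\{s'W_t-t\|s\|^2/2\}$ is bounded up to time $\tau$, so that
$$
e^{\eta's}=\E\big[e^{s'W_\tau-\tau\|s\|^2/2}\big].
$$
Define a finite measure on that sphere by
$$
G(d\xi):=e^{n\Lambda(\xi)-n\Lambda(\eta)}\,\E\big[e^{-\tau r^2/2};\,W_\tau\in d\xi\big].
$$
Then
$$
q_\eta(s)-\int q_\xi(s)\,G(d\xi)=e^{-n\Lambda(\eta)}\,\E\Big[e^{s'W_\tau}\big(e^{-\tau\|s\|^2/2}-e^{-\tau r^2/2}\big)\Big]
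$$
has the sign of $r-\|s\|$. For any level-$\alpha$ test $\phi$, the product of this quantity at $s=S_n$ with $\phi\n_{\kappa_0}-\phi$ is therefore nonnegative. Integrating it yields
$$
\E_\eta[\phi\n_{\kappa_0}-\phi]\geq\int\E_\xi[\phi\n_{\kappa_0}-\phi]\,G(d\xi)\geq0 .
$$
The argument applies to any radius and any level. Taking for $\phi$ a constant test, we see that the power of $\phi\n_{\kappa_0}$ is nonincreasing in $\kappa$. The test thus has level $\alpha$ on $\kappa\geq\kappa_0$. \cqfd

\vspace{3mm}

Connections between FvML laws and Brownian exit distributions are classical (Kent~1978, Pitman and Yor~1981). Here the motion runs in the parameter space, and $G$ plays the role of the least favorable normal prior of Lehmann and Stein~(1948). In the FvML model, the best power that any level-$\alpha$ test can have at $\kappa<\kappa_0$ is consequently $c_{k,\kappa}^n\,\E_{\rm unif}[\phi\n_{\kappa_0}/c_{k,\kappa\|S_n\|}]$.

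As for the normal variance, the other side behaves differently. In the FvML model, the Neyman-Pearson test of $(\kappa_0,\theta)$ against $(\kappa,\theta)$, $\kappa>\kappa_0$, rejects when $\theta'S_n>t$. For any other location $\tilde\theta$, the reflection exchanging $\theta$ and $\tilde\theta$ gives
$$
2(\Pp_{\kappa_0\theta}-\Pp_{\kappa_0\tilde\theta})[\theta'S_n>t]
=\E_*\Big[\big(1_{\{\theta'S_n>t\}}-1_{\{\tilde\theta'S_n>t\}}\big)\big(q_{\kappa_0\theta}-q_{\kappa_0\tilde\theta}\big)(S_n)\Big]\geq0 .
$$
This test therefore has level $\alpha$ on the whole null hypothesis, and is the unique most powerful test against $(\kappa,\theta)$. As it depends on $\theta$, no UMP test exists against $\kappa>\kappa_0$.

\section{The models admitting UMP tests}\label{main}

\subsection{The characterization}

Let $\B$ be the open unit ball of $\R^d$. We observe $X_1,\ldots,X_n$, i.i.d.\ from a member of a family $\{\Pp_\vt:\vt\in\bar\B\}$ on a sample space $\X$, and we test
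\begin{equation}\label{problem}
\mathcal H_0:\vt\in\partial\B\qquad\mbox{against}\qquad\mathcal H_1:\vt\in\B .
\end{equation}
We need the following regularity conditions.

\vspace{3mm}

\noindent{\sc Assumption A}. The space $\X$ is a connected smooth manifold. The $\Pp_\vt$ are distinct, and have positive densities $p_\vt$ with respect to a $\sigma$-finite measure $\lambda$ of full support. The function $\ell_\vt(x):=\log(p_\vt(x)/p_0(x))$ is $C^1$ in $x$ for each $\vt$, and $C^1$ in $\vt\in\bar\B$ for each $x$, with gradient $\dot\ell_\vt(x)$ in $\vt$. Under each $\Pp_\vt$, the score $\dot\ell_\vt$ has a nonsingular covariance matrix, and $F:=\sup_{\zeta\in\bar\B}\|\dot\ell_\zeta\|$ satisfies $\E_\vt[e^{tF}]<\infty$ for some $t>0$.

\begin{Theo}\label{char}
Let Assumption A hold with $d\geq2$. The following statements are equivalent.
\begin{itemize}
\item[(a)] For infinitely many $n$, problem~(\ref{problem}) has a UMP test at every level $\alpha\in(0,1)$.
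\item[(b)] For all $n$, problem~(\ref{problem}) has a UMP test at every level $\alpha\in(0,1)$.
\item[(c)] Up to a homeomorphic change of parameter, the model is the part $\{\kappa\leq\kappa_0\}$ of a $d$-dimensional family of FvML type, so that (\ref{problem}) is the problem of testing $\kappa=\kappa_0$ against $\kappa<\kappa_0$.
\end{itemize}
\end{Theo}

Proposition~\ref{UMP} shows that (c) implies (b), which implies (a). The first half of the remaining implication requires only one level.

\begin{Theo}\label{onelevel}
Let Assumption A hold with $d\geq1$, and fix $\alpha\in(0,1)$. Suppose that problem~(\ref{problem}) has a UMP level-$\alpha$ test for infinitely many $n$. Then
$$
p_\vt=\exp\{\eta(\vt)'T-\Lambda(\eta(\vt))\}\,p_0,\qquad\vt\in\bar\B,
$$
where $T:\X\to\R^d$ is $C^1$ and has a nonsingular covariance matrix, $\Lambda$ is its cumulant generating function under $\Pp_0$, and $\eta$ is a $C^1$ embedding of $\bar\B$ into the interior of $\{\Lambda<\infty\}$. Moreover, the set $U:=\{\E_\vt[T]:\vt\in\B\}$ is open and convex.
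\end{Theo}

Three examples delimit these results.
\begin{itemize}
\item For $d=1$, statement (b) holds in every exponential family (Lehmann and Romano~2005, Theorem~3.7.1), so no symmetry follows.
\item One sample size is not enough. Take $n=1$ and the densities $1+\vt'x/2$ on the sphere. Every alternative is a mixture of null distributions, so the constant test is UMP.
\item The ball cannot be replaced by an arbitrary domain. Let $X=(Y,Z)$ have independent components, where $Y$ follows a one-parameter exponential family indexed by $[1,2]$ and $Z$ follows any family indexed by a circle. The parameter set is an annulus, and the classical test based on $Y$ is UMP for its boundary against its interior.
\end{itemize}
We do not know whether a single level would already force the spherical symmetry in (c).

\subsection{Consequences for directional models}

The first consequence concerns the rotationally symmetric extensions of the FvML model used, for instance, by Cutting \emph{et al.}~(2017).

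\begin{Cor}
Let $h$ be positive and $C^1$ on $[-\kappa_0,\kappa_0]$, with $h'>0$. Consider the densities proportional to $h(\kappa x'\theta)$ on $\mathcal S^{k-1}$, and fix $\alpha\in(0,1)$. A UMP level-$\alpha$ test of $\kappa=\kappa_0$ against $0\leq\kappa<\kappa_0$ exists for infinitely many $n$ if and only if $\log h$ is affine, that is, if and only if the model is FvML.
\end{Cor}

\noindent{\bf Proof.} Put $\vt=\kappa\theta/\kappa_0$. The ratio $h(\kappa)/h(-\kappa)$ of the extreme values of the density determines $\kappa$, and the mode determines $\theta$ when $\kappa>0$. Up to an additive constant, $u'\dot\ell_\vt$ equals $\kappa_0(u'x)(h'/h)(\kappa x'\theta)$, which takes both signs if $u\neq0$. Hence Assumption~A holds. The scores at $\vt=0$ are affine in $x$. If the UMP tests exist, Theorem~\ref{onelevel} therefore shows that $\log h(\kappa_0x'\theta)$ is affine in $x$, hence in $x'\theta$. The converse is Proposition~\ref{UMP}. \cqfd

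\begin{Cor}
Let Assumption A hold with $d\geq\dim\X+2$. Then, for every sufficiently large $n$, there is a level at which problem~(\ref{problem}) has no UMP test.
\end{Cor}

\noindent{\bf Proof.} Otherwise (c) holds, with a statistic $T$ of class $C^1$. On $\{T\neq0\}$, the vector $T/\|T\|$ is then uniform on $\mathcal S^{d-1}$ under $\Pp_*$. But a $C^1$ image of a manifold of dimension less than $d-1$ is a null subset of $\mathcal S^{d-1}$. \cqfd

\vspace{3mm}

This applies to every region of natural parameters diffeomorphic to a closed ball of full dimension in the Bingham model with $k\geq3$, or in the matrix Fisher model on $SO(3)$. It also applies to $m\geq2$ FvML samples of equal size, where $\X=(\mathcal S^{k-1})^m$ and $d=mk$.

\section{From UMP tests to exponential families}\label{expo}

\subsection{Least favorable measures}

Write $p\n_\vt$ for the joint density of the sample, and $p\n_G:=\int p\n_\xi\,G(d\xi)$. By the duality theorem of Krafft and Witting~(1967), the largest power of a level-$\alpha$ test of $\mathcal H_0$ at $\vt\in\B$ is the infimum of
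$$
\alpha\,G(\partial\B)+\int\big(p\n_\vt-p\n_G\big)_+\,d\lambda^n
$$
over the finite measures $G$ on $\partial\B$. Since $\partial\B$ is compact and $\xi\mapsto p\n_\xi$ is continuous in $L^1$, the infimum is attained at some $G_{n,\vt}$, whose mass is at most $1/\alpha$.

Let $\phi_n$ be a UMP test. Its power at $\vt$ is $\int\E_\xi[\phi_n]\,G(d\xi)+\int\phi_n(p\n_\vt-p\n_G)\,d\lambda^n$. A term by term comparison shows that, for every $\vt\in\B$ and almost everywhere,
\begin{equation}\label{NP}
\phi_n=1\ \mbox{ on }\{p\n_{G_{n,\vt}}<p\n_\vt\},\qquad
\phi_n=0\ \mbox{ on }\{p\n_{G_{n,\vt}}>p\n_\vt\}.
\end{equation}
In particular $G_{n,\vt}\neq0$. The power of $\phi_n$ is continuous and at least $\alpha$ on $\B$, so that
\begin{equation}\label{similar}
\E_\xi[\phi_n]=\alpha\qquad\mbox{for all }\xi\in\partial\B .
\end{equation}

\subsection{Proof of Theorem~\ref{onelevel}}

The idea is to attach to each null point a cone of log-likelihood ratios which describes the limiting rejection region near that point. As one test serves all alternatives, this cone does not depend on the alternative.

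\vspace{2mm}
\noindent\emph{Step 1: passing to the limit.} For $u\in C(\bar\B)$, let
$$
\Phi_{n,\vt}(u):=\frac1n\log\int e^{n(u(\zeta)-u(\vt))}\,G_{n,\vt}(d\zeta).
$$
This functional is $2$-Lipschitz for the supremum norm. By~(\ref{NP}), $\phi_n$ rejects when its value at $n^{-1}\sum_i\ell_\cdot(X_i)$ is negative, and accepts when that value is positive.

Let $Q\ll\lambda$ be a probability with $\int F\,dQ<\infty$. Since $|\ell_\zeta|\leq F$, the uniform law of large numbers shows that, under $Q$, $n^{-1}\sum_i\ell_\cdot(X_i)$ converges in $C(\bar\B)$ to $L_Q:=\int\ell_\cdot\,dQ$. Along any subsequence, we thus have
\begin{equation}\label{dicho}
\begin{array}{l}
\limsup\Phi_{n,\vt}(L_Q)<0\ \Longrightarrow\ \E_Q[\phi_n]\to1,\\[1mm]
\liminf\Phi_{n,\vt}(L_Q)>0\ \Longrightarrow\ \E_Q[\phi_n]\to0 .
\end{array}
\end{equation}
With~(\ref{similar}), this gives $\Phi_{n,\vt}(L_{\Pp_\xi})\to0$ for all $\xi\in\partial\B$. Hence $n^{-1}\log G_{n,\vt}(\partial\B)=\Phi_{n,\vt}(0)$ is bounded in $n$.

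Any sequence of probabilities on a compact metric space has a subsequence satisfying a large deviation principle, and Varadhan's lemma then gives the limits of its exponential integrals (Dembo and Zeitouni~1998, Lemma~4.1.23 and Theorem~4.3.1). Fix a countable dense set $\B_0\subset\B$. Along a diagonal subsequence, we obtain for all $\vt\in\B_0$ and $u\in C(\bar\B)$ that
$$
\Phi_{n,\vt}(u)\to\Phi_\vt(u):=\max_{\zeta\in\partial\B}\{u(\zeta)-u(\vt)-J_\vt(\zeta)\},
$$
where $J_\vt:\partial\B\to(-\infty,\infty]$ is lower semicontinuous. These limits have three properties:
\begin{itemize}
\item[(P1)] $\Phi_\vt(L_{\Pp_\xi})=0$ for all $\xi\in\partial\B$;
\item[(P2)] there are no $Q$ and $\vt,\tilde\vt\in\B_0$ with $\Phi_\vt(L_Q)<0<\Phi_{\tilde\vt}(L_Q)$;
\item[(P3)] $\Phi_\vt(L_{\Pp_\vt})<0$.
\end{itemize}
We have just seen (P1), and (P2) follows from~(\ref{dicho}). For (P3), the bound $G_{n,\vt}(\partial\B)\leq1/\alpha$ gives $\Phi_\vt(L_{\Pp_\vt})\leq\max_{\zeta\in\partial\B}\E_\vt[\ell_\zeta-\ell_\vt]$, which is negative by identifiability.

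\vspace{2mm}
\noindent\emph{Step 2: a cone which does not depend on the alternative.} Fix $\xi\in\partial\B$. Let $\mathcal E$ be the Banach space $L^1(\Pp_\xi)$ modulo constants. Its dual consists of the bounded functions $g$ with $\E_\xi[g]=0$, with pairing $\langle a,g\rangle:=\E_\xi[ag]$. By dominated convergence, $\vt\mapsto\ell_\vt$ is a $C^1$ map from $\bar\B$ to $\mathcal E$. For $\vt\in\B_0$, let
$$
A_\vt:=\{\ell_\zeta-\ell_\vt:\ \zeta\in\partial\B,\ \E_\xi[\ell_\zeta-\ell_\vt]=J_\vt(\zeta)\}.
$$
The points $\zeta$ involved are those attaining the maximum in (P1), so $A_\vt$ is a nonempty compact subset of $\mathcal E$. The right derivative of a maximum over a compact set is the largest derivative over the maximizers. Hence
$$
\lim_{t\downarrow0}t^{-1}\Phi_\vt\big(L_{(1+tg)\Pp_\xi}\big)=\max_{a\in A_\vt}\langle a,g\rangle=:m_\vt(g).
$$
By (P3), every $a\in A_\vt$ satisfies
\begin{equation}\label{inward}
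\E_\vt[a]-\E_\xi[a]\leq\Phi_\vt(L_{\Pp_\vt})<0 .
\end{equation}
Let $g_\vt$ be the function $\min(p_\vt/p_\xi,j)$, centered under $\Pp_\xi$. Since $|a|\leq2F$ on $A_\vt$, (\ref{inward}) shows that $m_\vt(g_\vt)<0$ once $j$ is large enough. We fix such a $j$.

Suppose that $m_\vt(g)\leq0$. Then $m_\vt(g+\eps g_\vt)<0$ for all $\eps>0$, so that $m_{\tilde\vt}(g+\eps g_\vt)\leq0$ for all $\tilde\vt\in\B_0$, by (P2). Letting $\eps\to0$ gives $m_{\tilde\vt}(g)\leq0$. By the bipolar theorem, the closed convex cone $N$ generated by $A_\vt$ is therefore the same for all $\vt\in\B_0$.

For each $\vt\in\B_0$, the closed convex hull of the compact set $\{a/|\langle a,g_\vt\rangle|:a\in A_\vt\}$ is a compact base of $N$. By the Krein-Milman theorem, $N$ has an extreme ray. By Milman's converse, this ray meets every $A_\vt$. Let $T_\xi$ be a point of the ray belonging to one of the $A_\vt$. It is a nonconstant $C^1$ function with $|T_\xi|\leq2F$. For each $\vt\in\B_0$ there are then $\zeta\in\partial\B$ and $t>0$ such that
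\begin{equation}\label{ray}
\ell_\zeta=\ell_\vt+tT_\xi\ \mbox{ in }\mathcal E,\qquad\mbox{and}\qquad\E_\vt[T_\xi]<\E_\xi[T_\xi],
\end{equation}
where the inequality comes from~(\ref{inward}).

\vspace{2mm}
\noindent\emph{Step 3: $T_\xi$ is a score at every parameter value.} Let $V_\vt$ be the $d$-dimensional space spanned by the components of $\dot\ell_\vt$, modulo constants and $\lambda$-null functions. Suppose that $T_\xi\notin V_{\vt_1}$ for some $\vt_1\in\bar\B$. We can then find $g_1,\ldots,g_d$ in the dual of $\mathcal E$ which annihilate $T_\xi$, and such that the $C^1$ map
$$
H(\vt):=(\langle\ell_\vt,g_1\rangle,\ldots,\langle\ell_\vt,g_d\rangle)'
$$
has an invertible Jacobian matrix at $\vt_1$. Thus $H(\bar\B)$ has interior points. But (\ref{ray}) gives $H(\B_0)\subset H(\partial\B)$, hence $H(\bar\B)\subset H(\partial\B)$, and the latter set has Lebesgue measure zero. This contradiction shows that $T_\xi\in V_\vt$ for all $\xi\in\partial\B$ and all $\vt\in\bar\B$.

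\vspace{2mm}
\noindent\emph{Step 4: counting dimensions.} Choose among the $T_\xi$ a basis $T=(T_1,\ldots,T_q)'$ of their span modulo constants. By Step~3, $1\leq q\leq d$, and $T=\Gamma_\vt\dot\ell_\vt+{\rm const}$ for a matrix $\Gamma_\vt$ of rank $q$. The bound $p_{\tilde\vt}\leq p_\vt\exp(\|\tilde\vt-\vt\|F)$ allows differentiation under the integral sign. The map $\mu(\vt):=\E_\vt[T]$ is thus $C^1$, and its Jacobian matrix $\Gamma_\vt{\rm Var}_\vt[\dot\ell_\vt]$ has rank $q$.

The convex hull $U_0$ of $\mu(\B)$ is consequently open in $\R^q$. For $\xi\in\partial\B$, the inequality in~(\ref{ray}) provides a nonzero linear form which is at most its value at $\mu(\xi)$ throughout $U_0$. Hence $\mu(\xi)\notin U_0$. It follows that $\mu:\B\to U_0$ is a proper submersion. A proper $C^1$ submersion into a connected manifold is onto and is a locally trivial fibration (Ehresmann's theorem). Since $U_0$ is contractible, the fibre has the homotopy type of $\B$, so it is contractible too. The fibre is also a compact manifold without boundary, of dimension $d-q$, and such a manifold has nonzero homology modulo $2$ in its top dimension. The fibre is therefore a point. This proves that $q=d$ and that $U=U_0$.

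All the spaces $V_\vt$ are thus spanned by $T$. Integrating $\dot\ell_\vt$ along segments gives $\ell_\vt=\eta(\vt)'T+{\rm const}$, where $\eta$ is a $C^1$ immersion, injective by identifiability. Finally, $\|T\|$ is bounded by a multiple of $F$, so each $\eta(\vt)$ is interior to $\{\Lambda<\infty\}$. \cqfd

\section{From exponential families to spherical symmetry}\label{sym}

We now assume statement (a) of Theorem~\ref{char}. By Theorem~\ref{onelevel}, we may index the model by its natural parameter. The alternative is the bounded open set $D:=\eta(\B)$ and the null hypothesis is $\partial D$. The set $U=\nabla\Lambda(D)$ is convex, with boundary $\nabla\Lambda(\partial D)$. We write $\bar T_n:=n^{-1}\sum_iT(X_i)$.

\subsection{Three lemmas}

\begin{Lem}\label{support}
For all sufficiently large $n$, the support of $\bar T_n$ contains $U$.
\end{Lem}

For a finite measure $m$ with compact support in $\R^d$, let $\hat m(s):=\int e^{s'y}\,m(dy)$.

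\begin{Lem}\label{ellipsoid}
Let $C\subset\R^d$ be nonempty and bounded. Let $\mathcal F$ be a family of compactly supported finite positive measures such that $\{s\in\R^d:\hat m(s)<1\}=C$ for all $m\in\mathcal F$. Suppose that, for every unit vector $u$ and every $\eps>0$, some $m\in\mathcal F$ is carried by $\{y:u'y\leq\eps\}$. Then $C$ is an open ellipsoid.
\end{Lem}

\begin{Lem}\label{plane}
Let $\psi$ be real-analytic near the origin of $\R^2$, with $\psi(0)=0$ and $\|\nabla\psi(0)\|<1$. Suppose that, for all small $\eps>0$, the curve $\|s\|-\psi(s)=\eps$ near the origin is an ellipse. Then either $\psi$ is a function of $\|s\|$ near the origin, or there exist a unit vector $e$ and $\omega\in\R$ such that, for all small $t$,
\begin{equation}\label{except}
2\psi(te)=\omega\,\{\psi(te)^2-t^2\}.
\end{equation}
\end{Lem}

The proofs are given in the appendix.

\subsection{Proof of Theorem~\ref{char}}

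Let $I$ be the Legendre transform of $\Lambda$. It is analytic near $\bar U$, where $\nabla I$ is the inverse of $\nabla\Lambda$. Put
$$
I_\xi(s):=I(s)-\xi's+\Lambda(\xi),\qquad\rho(s):=\min_{\xi\in\partial D}I_\xi(s).
$$
Thus $2n\rho(\bar T_n)$ is the likelihood ratio statistic for $\partial D$ within the full exponential family. The function $\rho$ is Lipschitz on $\bar U$, positive on $U$ and zero on $\partial U$. Let
$$
\gamma_0:=\max_{\bar U}\rho,\qquad E_\gamma:=\{s\in\bar U:\rho(s)\geq\gamma\}.
$$
We use the two halves of Cram\'er's theorem. For $K$ compact and convex, $\Pp_\xi[\bar T_n\in K]\leq\exp(-n\min_KI_\xi)$. For $O$ open, $\liminf n^{-1}\log\Pp_\xi[\bar T_n\in O]\geq-\inf_OI_\xi$.

\vspace{2mm}
\noindent\emph{Step 1: the sets $E_\gamma$ are ellipsoids.} We work at exponentially small levels, in the spirit of Hoeffding~(1965). Fix $\gamma\in(0,\gamma_0)$ and let $\phi_n$ be UMP at level $\alpha_n:=e^{-n\gamma}$. For $\eta\in D$, the ratio $p\n_G/p\n_\eta$ in~(\ref{NP}) equals $\hat m_{n,\eta}(n\bar T_n)$, where $m_{n,\eta}$ is a nonzero finite measure on $\partial D-\eta$. This set does not contain the origin, so the convex analytic function $\hat m_{n,\eta}$ is not constant on any open set. Hence
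$$
C_{n,\eta}:=\{s:\hat m_{n,\eta}(ns)<1\}\quad\mbox{is the interior of}\quad K_{n,\eta}:=\{s:\hat m_{n,\eta}(ns)\leq1\}.
$$
Fix $\eta_0\in D$. Along a subsequence, the closed convex sets $K_n:=K_{n,\eta_0}$ converge in the sense of Kuratowski to a closed convex set $K$.

Let $s\in U$ satisfy $\rho(s)>\gamma$. By the upper bound, the test which rejects when $\bar T_n$ lies in a small closed ball around $s$ has level $\alpha_n$. Its power at $\nabla I(s)\in D$ tends to one, hence so does the power of $\phi_n$. Since $\phi_n$ vanishes when $\bar T_n\notin K_n$, the law of large numbers gives $s\in K$. In particular, $K$ has interior points in $U$.

If $s$ is interior to $K$, a fixed ball around $s$ is eventually contained in $C_{n,\eta_0}$, where the test rejects. The lower bound then gives $\rho(s)\geq\gamma$. The interior of $K$ thus misses $\partial U$, and being connected, it lies in $U$. We conclude that
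\begin{equation}\label{sandwich}
\{s\in U:\rho(s)>\gamma\}\subset K\subset E_\gamma .
\end{equation}
As $K$ is compact and the $K_n$ are convex, the convergence holds in the Hausdorff metric, and $K_n\subset U$ for large $n$. By~(\ref{similar}), $\alpha_n\leq\Pp_\xi[\bar T_n\in K_n]$, so that $\min_{K_n}I_\xi\leq\gamma$. In the limit,
\begin{equation}\label{touch}
\min_{E_\gamma}I_\xi\leq\gamma\qquad\mbox{for all }\xi\in\partial D .
\end{equation}

Take $n$ large. By Lemma~\ref{support} and~(\ref{NP}), the open set $C_{n,\eta}\cap U$ is contained in $K_{n,\tilde\eta}$, hence in $C_{n,\tilde\eta}$, for all $\eta,\tilde\eta\in D$. The convex sets $C_{n,\eta}$ therefore agree within $U$. One of them is nonempty with compact closure in $U$, so they are all equal. Given a unit vector $u$ and $\eps>0$, choose $\eta\in D$ with $u'\eta\geq\max_{\xi\in\bar D}u'\xi-\eps$. Then $m_{n,\eta}$ is carried by $\{u'y\leq\eps\}$. Lemma~\ref{ellipsoid} shows that $K_n$ is an ellipsoid, and so is its limit $K=K(\gamma)$.

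By~(\ref{sandwich}), $E_\gamma$ is the decreasing limit of $K(\tilde\gamma)$ as $\tilde\gamma\uparrow\gamma$. Thus $E_\gamma$ is an ellipsoid for $0<\gamma<\gamma_0$, and $E_{\gamma_0}$ is a possibly degenerate ellipsoid. By compactness, (\ref{touch}) extends to $\gamma=\gamma_0$.

\vspace{2mm}
\noindent\emph{Step 2: $E_{\gamma_0}$ is a point.} Let $s_0$ be its center, and suppose that it has a diameter $[s_0-v,s_0+v]$ with $v\neq0$. Write $E_{\gamma_0-\eps}=\{s:|s-c_\eps|_\eps\leq1\}$, where $|\cdot|_\eps$ is a Euclidean norm. This set contains $c_\eps\pm v/|v|_\eps$, and its diameter tends to $2\|v\|$ as $\eps\downarrow0$. Hence $\liminf|v|_\eps\geq1$.

As $\rho$ is Lipschitz, there is $c>0$ such that $s_0+y\pm v\in E_{\gamma_0-\eps}$ whenever $\|y\|\leq c\eps$ and $\eps$ is small. The parallelogram law gives, uniformly over these $y$,
$$
|s_0+y-c_\eps|_\eps^2\leq1-|v|_\eps^2\to0 .
$$
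By homogeneity and the triangle inequality, $|s_0+\eps y-c_\eps|_\eps\to0$ for every fixed $y\in\R^d$. Therefore $\rho(s_0+\eps y)\geq\gamma_0-\eps$ for small $\eps$.

Now choose $\xi\in\partial D$ with $I_\xi(s_0)=\gamma_0$. The gradient $\nabla I_\xi(s_0)=\nabla I(s_0)-\xi$ is nonzero, because $\nabla I(s_0)\in D$. For $y$ with $y'\nabla I_\xi(s_0)=-2$, we get $\rho(s_0+\eps y)\leq\gamma_0-2\eps+o(\eps)$. This is a contradiction.

\vspace{2mm}
\noindent\emph{Step 3: $D$ is an ellipsoid.} Translate $T$ so that $s_0=0$. By~(\ref{touch}) at $\gamma_0$, we have $I_\xi(0)=\gamma_0$ for all $\xi\in\partial D$. Thus $\Lambda$ takes a constant value $\Lambda_0$ on $\partial D$. Strict convexity gives $D\subset\{\Lambda<\Lambda_0\}$. The latter set is connected and misses $\partial D$, so $D=\{\Lambda<\Lambda_0\}$, which is convex. With $\psi:=I-I(0)$, we have
\begin{equation}\label{rho}
\gamma_0-\rho(s)=\max_{\xi\in\partial D}\xi's-\psi(s).
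\end{equation}
Let $\eta_*:=\nabla I(0)\in D$. The right-hand side of~(\ref{rho}) is $\max_\xi(\xi-\eta_*)'s+O(\|s\|^2)$, and $E_{\gamma_0-\eps}$ shrinks to the origin. The ellipsoids $\eps^{-1}E_{\gamma_0-\eps}$ therefore converge to the polar body of $\bar D-\eta_*$, which is thus an ellipsoid. The polar of an ellipsoid with respect to an interior point is again an ellipsoid, so $\bar D$ is one.

We take the distribution at the center of $D$ as the new reference measure $\Pp_*$, and we transform $T$ linearly so that $D$ is the unit ball. The new function $\Lambda$ is still constant on $\partial D$, and (\ref{rho}) becomes
$$
\gamma_0-\rho(s)=\|s\|-\psi(s),\qquad\psi(0)=0,\qquad\|\nabla\psi(0)\|<1 .
$$

\vspace{2mm}
\noindent\emph{Step 4: $\Lambda$ is radial.} Near the origin, $\|s\|-\psi(s)$ increases strictly along rays. For small $\eps>0$, its level set at $\eps$ is thus the boundary of the ellipsoid $E_{\gamma_0-\eps}$. Lemma~\ref{plane} therefore applies to the restriction of $\psi$ to every plane through the origin.

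We rule out~(\ref{except}). Since $D=\{\Lambda<\Lambda_0\}$ is the unit ball, each unit vector $e$ satisfies $\nabla\Lambda(e)=t_ee$ for some $t_e>0$. The function $\chi(t):=\psi(te)$ is analytic on $[0,t_e]$, and $\chi'(t_e)=1$. If (\ref{except}) held near zero, it would hold on $[0,t_e]$. It implies $(1-\omega\chi)\chi'=-\omega t$ and $(1-\omega\chi)^2=1+\omega^2t^2$. Hence $|\chi'|<1$ on $[0,t_e]$, a contradiction.

So $\psi$ is radial near the origin in every plane. Each homogeneous term of its Taylor series is then constant on all great circles, and $\psi$ is radial near the origin of $\R^d$. In particular $\nabla I(0)=0$, and Legendre duality shows that $\Lambda$ is radial near the origin. The law of $T$ under $\Pp_*$ is therefore orthogonally invariant. This is statement (c), with $\kappa_0=1$. \cqfd

\appendix

\section{Appendix: Proofs}

\noindent{\bf Proof of Lemma \ref{support}.} The manifold $\X$ is connected, and $u'T$ is not constant for any $u\neq0$. The ranges of the differentials of $T$ therefore span $\R^d$. Hence $(x_1,\ldots,x_d)\mapsto\sum_iT(x_i)$ is a submersion at some point, and its range contains a ball, say with center $y$ and radius $\delta$.

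The compact set $\bar U$ consists of means of nondegenerate laws on $T(\X)$. It thus lies in the interior of a polytope $\Pi$ with vertices $t_1,\ldots,t_N\in T(\X)$. By rounding barycentric coordinates, every point of $l\Pi$ is within distance $L:=\sum_i\|t_i\|$ of a sum of $l$ vertices. Fix an integer $j>L/\delta$. For large $n$ and all $s\in U$, we have $ns-jy\in(n-jd)\Pi$. So $ns$ is the sum of $n-jd$ vertices and of $j$ points of the ball, that is, a sum of $n$ values of $T$. The lemma follows, since $T$ is continuous and $\lambda$ has full support. \cqfd

\vspace{4mm}

\noindent{\bf Proof of Lemma \ref{ellipsoid}.} The set $C$ is open and convex. Translating it amounts to tilting the measures, which preserves their supports. We may thus assume that $0\in C$, so that every $m\in\mathcal F$ has mass less than one. Consider the analytic set
$$
Z:=\{z\in\C^d:\hat m(z)=1\mbox{ for all }m\in\mathcal F\}.
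$$

We first show that, if $u$ is a real unit vector and $wu\in Z$ with $w\in\C$, then $w$ is real. The argument uses the ladder heights of a random walk (Feller~1971, Chapter~XII). Changing the signs of $u$ and $w$ if necessary, we assume that ${\rm Re}\,w\geq0$. Take $m\in\mathcal F$ carried by $\{u'y\leq\eps\}$, and let $m_u$ be its image under $y\mapsto u'y$. Put $\sigma_0:=\delta_0$, and let $\sigma_j$ and $\tau_j$ be the restrictions of $\sigma_{j-1}*m_u$ to $(-\infty,0]$ and to $(0,\eps]$. Since $\hat m_u(w)=1$, we have
$$
\hat\sigma_{j-1}(w)=\hat\sigma_j(w)+\hat\tau_j(w),\qquad|\hat\sigma_j(w)|\leq m(\R^d)^j\to0 .
$$
The finite measure $\tau:=\sum_j\tau_j$ on $(0,\eps]$ thus satisfies $\hat\tau(w)=1$. It is nonzero, and
$$
\int e^{y\,{\rm Re}\,w}\sin(y\,{\rm Im}\,w)\,\tau(dy)=0 .
$$
This is impossible if $0<|{\rm Im}\,w|<\pi/\eps$. As $\eps$ is arbitrary, $w$ is real.

Let $a(\cdot)$ be the gauge of $C$. By convexity, the real zeros of $w\mapsto1-\hat m(wu)$ are $1/a(u)$ and $-1/a(-u)$, and both are simple.

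Let $Y$ be the union of the irreducible components of $Z$ of dimension $d-1$. We claim that $\partial C\subset Y$. Indeed, $\nabla\hat m\neq0$ at any $s\in\partial C$. Near $s$, the set $\{\hat m=1\}$ is then a holomorphic graph over $d-1$ coordinates, whose part over the real points lies in $\partial C$. The transforms of the other members of $\mathcal F$ equal one on that part, hence on the whole graph. This proves the claim.

We now use a theorem of Stoll~(1953) and Lelong (see Lelong and Gruman~1986, Chapter~3). It states that a positive divisor of $\C^d$, whose area in the ball of radius $t$ grows at most polynomially in $t$, is the divisor of an entire function of finite order. By Jensen's formula, the growth condition holds for the divisor of $1-\hat m$, a function of exponential type. It holds a fortiori for $Y$, counted with multiplicity one. There is thus an entire function $\Psi$ of finite order $\varrho$ which vanishes exactly on $Y$ and divides each $1-\hat m$.

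For real $u\neq0$, the function $w\mapsto\Psi(wu)$ has exactly the two simple zeros found above. By Hadamard's factorization theorem,
$$
\Psi(wu)=e^{P_u(w)}\,(1-a(u)w)\,(1+a(-u)w),
$$
where $P_u$ is a polynomial of degree at most $\varrho$. We compare the coefficients of $w^j$ in the logarithms of both sides. For each integer $j>\varrho$, this shows that
$$
\pi_j(u):=a(u)^j+(-a(-u))^j
$$
is a homogeneous polynomial of degree $j$ in $u$.

Put $e_1(u):=a(u)-a(-u)$ and $e_2(u):=-a(u)a(-u)$. For $j>\varrho$, the polynomial
$$
\Delta_j:=\pi_j\pi_{j+2}-\pi_{j+1}^2=e_2^j\,(a(u)+a(-u))^2
$$
has no real zero other than the origin. Hence $e_2=\Delta_{j+1}/\Delta_j$ is a rational function. So is $e_1=(\pi_{j+2}+e_2\pi_j)/\pi_{j+1}$, where we take $j$ odd. The polynomial ring is integrally closed, and
$$
2e_2^j=\pi_j^2-\pi_{2j},\qquad\pi_j=e_1^j-je_2e_1^{j-2}+\cdots .
$$
The first identity shows that $e_2$ is a polynomial. The second, which is monic in $e_1$, then shows the same for $e_1$. By homogeneity, $e_1$ is a linear form and $e_2$ is a negative definite quadratic form. Finally, $1-e_1(s)+e_2(s)=(1-a(s))(1+a(-s))$, so that $C=\{1-e_1+e_2>0\}$ is an ellipsoid. \cqfd

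\vspace{4mm}

\noindent{\bf Proof of Lemma \ref{plane}.} Let $e_\theta:=(\cos\theta,\sin\theta)'$. For small $\eps$ of either sign, the equation $r-\psi(re_\theta)=\eps$ has a unique small real solution $r=\eps R(\eps,\theta)$. The function $R$ is analytic, with $R(0,\theta)=(1-\nabla\psi(0)'e_\theta)^{-1}$.

The curve $\theta\mapsto R(\eps,\theta)e_\theta$ is an ellipse for $\eps=0$. The conic through its points at five fixed angles is therefore unique for small $\eps$, and depends analytically on $\eps$. This conic contains the whole curve for $\eps>0$, hence for all small $\eps$. We use the coordinates $z=s_1+is_2$ and $w=s_1-is_2$, and normalize the coefficient of $zw$, which is nonzero for an ellipse. We obtain
\begin{equation}\label{conic}
zw=W(\eps;z,w)\qquad\mbox{whenever }\ r^2=zw\ \mbox{ and }\ \eps=r-\psi(z,w),
\end{equation}
where
$$
W(\eps;z,w):=\eps^2a(\eps)+\eps\{b(\eps)z+\bar b(\eps)w\}+c(\eps)z^2+\bar c(\eps)w^2 .
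$$
Here $a$, $b$ and $c$ are analytic, $a$ is real for real $\eps$, and the bar conjugates the Taylor coefficients. Relation~(\ref{conic}) holds for both signs of $r$. It extends to all small complex $(z,w)$, because the sum and the product of the two values of $W(\pm\sqrt{zw}-\psi;z,w)-zw$ are holomorphic and vanish for $w=\bar z$.

\vspace{2mm}
\noindent\emph{Case 1: $\nabla\psi(0)=0$.} Then $a(0)=1$ and $b(0)=c(0)=0$. If $b$ and $c$ vanish identically, the level curves are centered circles and $\psi$ is radial. Suppose that they do not. Let $\nu:=\min({\rm ord}\,b,\frac12{\rm ord}\,c)\in(0,\infty)$, where ${\rm ord}$ is the order of vanishing at zero. As $t\downarrow0$,
$$
W_t(\eps;z,w):=t^{-2}\,W(t\eps;t^{1-\nu}z,t^{1+\nu}w)
$$
converges locally uniformly on $\C^3$ to the polynomial
$$
W_0(\eps;z,w):=\eps^2+b_0z\eps^{\nu+1}+c_0z^2\eps^{2\nu}.
$$
Here $(b_0,c_0)\neq(0,0)$, and $b_0=0$ if $\nu$ is not an integer.

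By Rouch\'e's theorem, there is $\delta>0$ such that, for $|z|,|w|<\delta$ and all small $t\geq0$, the equation $W_t=zw$ has exactly two roots $\eps_1,\eps_2$ in the unit disc. The quantity $(\eps_1-\eps_2)^2$ is holomorphic in $(z,w)$ and continuous in $t$. For $t>0$ and $(z,w)$ close enough to the origin with $zw\neq0$, (\ref{conic}) identifies these roots as
$$
\pm\sqrt{zw}-t^{-1}\psi(t^{1-\nu}z,t^{1+\nu}w).
$$
Hence $(\eps_1-\eps_2)^2=4zw$ on the whole polydisc, first for $t>0$ and then for $t=0$.

Fix $z$ with $0<|z|<\delta$ such that $P(\eps):=W_0(\eps;z,w)$, which does not depend on $w$, is not the polynomial $\eps^2$. For all small $y$, the equation $P(\eps)=y$ has two roots with squared difference $4y$. We conclude as in the classical fact that an isochronous polynomial potential is quadratic (see Chalykh and Veselov~2005). The product of $(\eps_i-\eps_j)^2-4y$ over all pairs of roots of $P-y$ is a polynomial in $y$. It vanishes for small $y$, hence identically. If $\deg P\geq3$, the roots are $O(|y|^{1/3})$ as $y\to\infty$, and no factor can vanish for large $y$. So $P=p_2\eps^2+p_1\eps$, and $(p_1^2+4p_2y)/p_2^2=4y$ for all $y$. This forces $P=\eps^2$, a contradiction.

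\vspace{2mm}
\noindent\emph{Case 2: $\nabla\psi(0)\neq0$.} After a rotation, $\nabla\psi(0)=(\beta,0)'$ with $0<\beta<1$. The rescaled curve at $\eps=0$ is $\|s\|=1+\beta s_1$, so that $a(0)>0$.

Fix a small $z\neq0$, put $w=r^2/z$ in~(\ref{conic}), and expand at $r=0$. The terms of orders zero and one show that $W$ and $\partial_\eps W$ vanish at $(-\psi(z,0);z,0)$. Differentiating the first of these identities in $z$ shows that $\partial_zW$ vanishes there too. The quadratic polynomial $W(\eps;\cdot,0)$ thus has a double root for $\eps=-\psi(z,0)$. Since $\psi(\cdot,0)$ is not constant, it follows that $b^2=4ac$ identically. With $g:=b/(2a)$, relation~(\ref{conic}) becomes, for real $s$,
$$
(1+2a|g|^2)\,r^2=a\,(\eps+gz+\bar gw)^2 .
$$
We take square roots, the sign being fixed by continuity from the rescaled curve at $\eps=0$. This gives
\begin{equation}\label{focus}
r=\eps\,p(\eps)+q(\eps)'s\qquad\mbox{whenever }\ r=\pm\|s\|\ \mbox{ and }\ \eps=r-\psi(s),
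\end{equation}
where $p$ and $q$ are real-analytic, $p(0)=1$ and $q(0)=(\beta,0)'$.

Let $r>0$ be small and $|y|<\beta r/2$. Then $\psi$ takes the value $y$ at two distinct points of the circle $\|s\|=r$. Both points satisfy~(\ref{focus}) with $\eps_+:=r-y$, and also with $\eps_-:=-r-y$ and $-r$ in place of $r$. Hence $q(\eps_+)$ and $q(\eps_-)$ are orthogonal to the chord joining them, and so are parallel. The pairs $(\eps_+,\eps_-)$ fill an open set. By analyticity, every $q(\eps)$ is therefore parallel to $q(0)$, and (\ref{focus}) takes the form
\begin{equation}\label{lines}
s_1=u(\eps)\,r-v(\eps),
\end{equation}
with $u$ and $v$ analytic, $u(0)=1/\beta$ and $v(0)=0$. Writing~(\ref{lines}) for both signs at the same point yields
$$
v(\eps_+)-v(\eps_-)=\tfrac12(\eps_+-\eps_-)\{u(\eps_+)+u(\eps_-)\}
$$
on an open set, hence identically. Taking the mixed second derivative gives $u'(\eps_+)=u'(\eps_-)$. Thus $u=u_0+u_1\eps$ and $v=u_0\eps+u_1\eps^2/2$. Substituting $\eps=r-\psi(s)$ in~(\ref{lines}), we find
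$$
s_1=u_0\,\psi(s)+\tfrac12u_1\{\|s\|^2-\psi(s)^2\}.
$$
On the line $s_1=0$, this is~(\ref{except}) with $\omega=u_1/u_0$. \cqfd

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Chalykh, O. A. and Veselov, A. P. (2005). A remark on rational isochronous potentials. \emph{J. Nonlinear Math. Phys.} 12, Suppl.~1, 179--183.
\item Cutting, C., Paindaveine, D. and Verdebout, T. (2017). Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. \emph{Ann. Statist.} 45, 1024--1058.
\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\item Duerinckx, M. and Ley, C. (2012). Maximum likelihood characterization of rotationally symmetric distributions on the sphere. \emph{Sankhy\=a A} 74, 249--262.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
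\item Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36, 369--401.
\item Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. \emph{Ann. Math. Statist.} 27, 272--299.
\item Kent, J. (1978). Some probabilistic properties of Bessel functions. \emph{Ann. Probab.} 6, 760--770.
\item Krafft, O. and Witting, H. (1967). Optimale Tests und ung\"unstigste Verteilungen. \emph{Z. Wahrsch. Verw. Gebiete} 7, 289--302.
\item Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.
\item Lehmann, E. L. and Stein, C. (1948). Most powerful tests of composite hypotheses. I. Normal distributions. \emph{Ann. Math. Statist.} 19, 495--516.
\item Lelong, P. and Gruman, L. (1986). \emph{Entire Functions of Several Complex Variables}. Springer.
\item Ley, C. and Verdebout, T. (2013). Local powers of optimal one- and multi-sample tests for the concentration of Fisher-von Mises-Langevin distributions. arXiv:1303.3738.
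\item Mardia, K. V. and Jupp, P. E. (2000). \emph{Directional Statistics}. Wiley.
\item Paindaveine, D. and Verdebout, T. (2020). Detecting the direction of a signal on high-dimensional spheres: non-null and Le Cam optimality results. \emph{Probab. Theory Related Fields} 176, 1165--1216.
\item Pfanzagl, J. (1968). A characterization of the one parameter exponential family by existence of uniformly most powerful tests. \emph{Sankhy\=a A} 30, 147--156.
\item Pitman, J. and Yor, M. (1981). Bessel processes and infinitely divisible laws. In \emph{Stochastic Integrals}, Lecture Notes in Math. 851, 285--370. Springer.
\item Romano, J. P. (2005). Optimal testing of equivalence hypotheses. \emph{Ann. Statist.} 33, 1036--1047.
\item Stephens, M. A. (1969). Tests for the von Mises distribution. \emph{Biometrika} 56, 149--160.
\item Stoll, W. (1953). Ganze Funktionen endlicher Ordnung mit gegebenen Nullstellenfl\"achen. \emph{Math. Z.} 57, 211--237.
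\item Watamori, Y. and Jupp, P. E. (2005). Improved likelihood ratio and score tests on concentration parameters of von Mises-Fisher distributions. \emph{Statist. Probab. Lett.} 72, 93--102.
\end{list}

\end{document}
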